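# On the Exponential Complexity of Optimal One-Bit Quantization in Sequential Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational cost of designing an optimal adaptive quantizer for a sequential test of two simple hypotheses is studied. It is shown that approximating the minimal cost of the test, to an accuracy given in binary, is EXPTIME-complete, and that evaluating the optimal quantization rule is EXPTIME-hard. Both results hold for a single comparator, i.i.d. observations on an alphabet of fixed size, and a monotone likelihood ratio. The same examples limit how far the generalized Wald bound of Fauß, Stein, and Poor can be improved. For some $c>0$, every lower bound on the minimal cost that can be computed deterministically in time $O(2^{cN})$ from an $N$-bit instance closes, on infinitely many instances, at most a fraction $2^{-cN}$ of the gap left by their bound. No complexity-theoretic conjecture is used. The examples have exponentially weak signals, and the results concern exponentially fine relative accuracy.

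## I. Introduction

A sequential detector uses the observations collected so far to decide whether another one is needed [1]. If the observations pass through a quantizer, the same information can be used to adjust the quantization levels. This is a special case of active sequential testing [2], [3], and keeping the levels fixed is known to be suboptimal in general [4].

Fauß, Stein, and Poor [5] characterized the optimal adaptive quantizer by a Bellman equation in one real variable. They found this equation difficult to solve and traced the difficulty to a nonconvex minimization over the quantizer parameters. As an alternative, they extended Wald's lower bound to adaptive quantizers. The extension is easy to evaluate and, in their Gaussian mean-shift example, accurate to within $0.1$ samples. This leaves two questions. Can the optimal quantizer be computed efficiently when the minimization over its parameters is easy? If not, can an efficiently computable bound always close a substantial part of the remaining gap?

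Hardness results are available for richer models. They cover decentralized detection with dependent sensors [6], partially observed Markov decision processes [7], Markov decision processes with two possible transition laws [8], and likelihood ratios of hidden Markov models [9]. These reductions encode a problem in a dependence structure or a state graph that grows with the input. The model in [5] has neither. Its observations are i.i.d., every sample has the same price, and its only state is the likelihood ratio. We are not aware of an earlier hardness result for it.

This paper answers both questions in the negative. First, the minimal cost and the optimal rule are shown to require exponential time in the worst case, even if the quantizer is one comparator with a constant number of possible levels. For the cost, this matches value iteration up to the constant in the exponent. Second, it is shown that no efficiently computable bound can be guaranteed to close more than an exponentially small fraction of the gap left by the bound in [5].

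The proof borrows from the theory of games on counters. Arul and Reichert [10] showed that steering an integer counter to zero against an opponent is EXPTIME-complete, and the packing of several counters and a clock into one integer can be found there. Gurvich and Vyalyi [11] obtained an unconditional exponential bound for a fixed subtraction game from the time hierarchy theorem. The interactive proofs of Goldwasser, Kalai, and Rothblum [12] are used here to replace the opponent by chance. The new steps are a hard game whose moves are restricted enough to be produced by a one-bit quantizer, and its embedding in the overshoot of a sequential test.

Sec. II fixes the notation. The results on the optimal test and on performance bounds are stated in Secs. III and IV. The examples behind them are constructed in Sec. V, and Sec. VI concludes. The longer proofs are given in the appendices.

## II. Problem Formulation

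Let $X_1,X_2,\ldots$ be i.i.d. on $\{1,\ldots,m\}$, with distribution $P_j$ under hypothesis $\mathcal H_j$, $j=0,1$. All probabilities are positive. A comparator with *level* $\theta\in\Theta=\{1,\ldots,m-1\}$ outputs $1$ if $X\le\theta$ and $2$ otherwise. Its output distributions are denoted by $Q_{j,\theta}$, and $\ell_\theta=Q_{1,\theta}/Q_{0,\theta}$.

A test chooses each level based on the previous outputs, stops after $\tau\ge0$ samples, and decides for a hypothesis. Randomization is allowed. The error probabilities under $\mathcal H_0$ and $\mathcal H_1$ are $\alpha$ and $\beta$. Both $E_0\tau$ and $E_1\tau$ are required to be finite. By the truncation argument in Proposition 1 below, this requirement does not affect the minimal cost.

Throughout, $\kappa\in[0,1]$ is an arbitrary fixed rational number. For $\lambda_0,\lambda_1>0$ and an initial likelihood ratio $z>0$, the cost of a test is
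$$J(z)=(1-\kappa)E_0\tau+\kappa zE_1\tau+\lambda_0\alpha+z\lambda_1\beta .$$
Let $\rho(z)$ be its infimum over all tests, and let $J^*=\rho(1)$. With $r(z)=1-\kappa+\kappa z$, it holds that [5, Prop. 1]
$$\rho(z)=\min\Big\{\lambda_0,\ z\lambda_1,\ \min_\theta V(z;\theta)\Big\},\qquad V(z;\theta)=r(z)+\sum_iQ_{0,\theta}(i)\,\rho\big(z\ell_\theta(i)\big).\tag{1}$$
An optimal quantization rule $\eta^*(z)$ returns a minimizer of $V(z;\cdot)$.

Let $D_j=\max_\theta D_{\rm KL}(Q_{j,\theta}\Vert Q_{1-j,\theta})$ and $\varphi(\alpha,\beta)=\alpha\log\frac{\alpha}{1-\beta}+(1-\alpha)\log\frac{1-\alpha}{\beta}$. The generalized Wald bound on the cost [5, Thm. 3 and App. C] is $J^*\ge J^{\rm KL}$, where
$$J^{\rm KL}=\inf_{\alpha,\beta\in(0,1)}\ (1-\kappa)\frac{\varphi(\alpha,\beta)}{D_0}+\kappa\frac{\varphi(\beta,\alpha)}{D_1}+\lambda_0\alpha+\lambda_1\beta .\tag{2}$$
The *gap* $\Gamma=J^*-J^{\rm KL}$ is measured in samples.

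An *instance* consists of rational $P_0,P_1,\lambda_0,\lambda_1$. It is *monotone* if $P_1/P_0$ is strictly increasing. The number of bits in the input of an algorithm is denoted by $N$. It includes the accuracy $\varepsilon$ or the argument $z$ when these are given. All algorithms are deterministic, and $\mathsf E$ is the class of languages decidable in time $2^{O(n)}$.

## III. Complexity of the Optimal Test

The following standard upper bound serves as a reference.

**Proposition 1.** *Let $\lambda=\max\{1,\lambda_0,\lambda_1\}$ and $\varepsilon\in(0,1)$. Then $J^*$ can be computed to within $\varepsilon$ in time polynomial in $N$ and $\lambda/\varepsilon$, and hence in time $2^{O(N)}$.*

*Proof.* Only tests with $J(1)\le\lambda$ matter. If $\kappa\le1/2$, they satisfy $E_0\tau\le2\lambda$. Truncating them at $n_0=\lceil4\lambda^2/\varepsilon\rceil$ with a decision for $\mathcal H_1$ then costs at most $\varepsilon/2$. The case $\kappa>1/2$ is symmetric.

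The truncated problem is solved by $n_0$ iterations of (1). Put $q=z/(1+z)$ and multiply each iterate by $1-q$. The resulting functions of $q$ are concave and lie between $0$ and $\lambda\min\{q,1-q\}$, so they are $\lambda$-Lipschitz. In this form, the recursion is nonexpansive in the supremum norm. It therefore suffices to round $q$ to a grid of mesh $\varepsilon/(8\lambda n_0)$ and the function values to multiples of $\varepsilon/(8n_0)$. ∎

All lower bounds in this paper follow from one reduction.

**Theorem 1 (Reduction).** *For every $L\in\mathsf E$ there are a constant $m$ and a polynomial-time algorithm with the following property. Given a word $x$ of sufficiently large length $n$, it outputs a monotone instance on $m$ letters with $\Theta(n)$ bits, two distinct levels $\theta^{(0)},\theta^{(1)}$, and rationals $\varepsilon\in(0,1)$, $z_*>0$, and $\hat J$ with $O(n)$ bits. These satisfy $|\hat J-J^{\rm KL}|\le2^{-n}\varepsilon$, and:*

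1. *If $x\in L$, then $\Gamma\le2^{-n}\varepsilon$, and the only optimal action at $z_*$ is to continue with level $\theta^{(1)}$.*
2. *If $x\notin L$, then $\Gamma\ge\varepsilon$, and the only optimal action at $z_*$ is to continue with level $\theta^{(0)}$.*

**Theorem 2 (Hardness of the Optimal Design).** *There are constants $m$ and $c>0$ such that, on monotone instances with $m$ letters, each of the following tasks is EXPTIME-hard and cannot be solved in time $O(2^{cN})$:*

1. *Given $\varepsilon$ in binary, compute $J^*$ to within $\varepsilon$.*
2. *Given $z$ in binary, compute $\eta^*(z)$.*

Theorem 1 is proven in Appendix C and Theorem 2 in Appendix D. Together with Proposition 1, the latter shows that the first task is EXPTIME-complete and has complexity $2^{\Theta(N)}$. Some remarks on the scope of these results follow.

- Since $m$ is constant, the minimization over $\theta$ in (1) compares a constant number of values. The difficulty lies in the function $\rho$, and a better global optimizer does not remove it.
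- Restricting the quantizer to a comparator does not affect $J^*$ or $J^{\rm KL}$. In a monotone instance, every binary quantizer can be simulated by choosing a level at random and post-processing the output [13].
- The minimizing error probabilities in (2) tend to $1/(1+e^2)\approx0.12$ in the examples, but the signals are exponentially weak and $\Gamma/J^*$ is exponentially small. The theorems do not rule out efficient designs with a moderate relative error.

## IV. Limits of Performance Bounds

A bound is useful only if it is cheaper to evaluate than the quantity it bounds. Under this requirement, (2) cannot be improved appreciably in the worst case.

**Theorem 3 (No Efficient Improvement).** *There are constants $m$ and $c>0$ with the following property. Suppose an algorithm runs in time $O(2^{cN})$ and returns a rational number $\underline J\le J^*$ for every monotone instance on $m$ letters. Then infinitely many of these instances satisfy $\Gamma>0$ and*
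$$\underline J-J^{\rm KL}\le2^{-cN}\,\Gamma .$$

The gaps in Theorem 1 are far smaller than one sample. With one more output symbol, this is no longer the case. The definitions of Sec. II carry over to three outputs without change.

**Theorem 4 (Large Absolute Gaps).** *Consider three-level quantizers built from one fixed and one adjustable comparator. For some fixed alphabet size and some $c>0$, it is EXPTIME-hard to distinguish instances with $\Gamma\le2^{-cN}$ from instances with $\Gamma\ge2^{cN}$.*

In particular, for this class of quantizers no polynomial-time algorithm decides whether (2) is accurate to within $0.1$ samples. Both theorems are proven in Appendix D.

## V. Hard Examples

The examples are built in three steps. The gap is first written as a penalty for missing two thresholds. Next, a game is given in which hitting a target exactly is hard. Finally, the moves of this game are turned into comparator levels.

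### A. An Exact Expression for the Gap

Suppose that $D_0=D_1=D$. For $0<B<1<A$, choose the costs
$$\lambda_0=\frac{(1-\kappa)\log\frac AB+\kappa(A-B)}{D},\qquad\lambda_1=\frac{(1-\kappa)\big(\frac1B-\frac1A\big)+\kappa\log\frac AB}{D},\tag{3}$$
and define
$$W(z)=\frac{(1-\kappa)\big(1-\frac zA+\log\frac zB\big)+\kappa\big(z-B+z\log\frac Az\big)}{D}.$$
The *loss* of a level is $\omega_j(\theta)=1-D_{\rm KL}(Q_{j,\theta}\Vert Q_{1-j,\theta})/D\ge0$.

Consider a test with levels $\theta_t$ and outputs $Y_t$, and let $z_\tau=z\prod_{t\le\tau}\ell_{\theta_t}(Y_t)$. Put $R=\log(z_\tau/A)$ if the test decides for $\mathcal H_1$ and $R=\log(z_\tau/B)$ otherwise. Let $\psi(u)=e^u-1-u$.

**Lemma 1.** *Under (3), $J^{\rm KL}=W(1)$, and every test satisfies*
$$J(z)-W(z)=(1-\kappa)E_0\Big[\frac{\psi(R)}D+\sum_{t\le\tau}\omega_0(\theta_t)\Big]+\kappa zE_1\Big[\frac{\psi(-R)}D+\sum_{t\le\tau}\omega_1(\theta_t)\Big].\tag{4}$$

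The lemma is proven in Appendix A. It is Wald's argument with the remainders kept; see [14] for a related exact accounting. According to (4), a test comes close to the bound only if it uses levels with little loss and stops almost exactly on a threshold.

### B. An Addition Game

An *addition game* is given by a finite set of moves $(b,v)$, where $b$ is a positive integer and $v$ is a nonzero integer. A single player controls an integer counter $y$, and every move is available at all times. The move $(b,v)$ adds
$$v\ \text{ with probability }\frac{b^2}{1+b^2},\qquad b^2v\ \text{ with probability }\frac1{1+b^2}.$$
The player wins by stopping at $y=0$.

**Lemma 2.** *Let $L\in\mathsf E$. For every sufficiently large $n$, one can compute in time polynomial in $n$ an integer $T=2^{O(n)}$, an even integer $k\in[2^n,T]$, and an addition game. The number of moves is independent of $n$, and all moves satisfy $b\in\{1,2,k\}$ and $|v|\le T$. Moreover, there are distinct, polynomial-time computable starting values $y_w$, $w\in\{0,1\}^n$, with $|y_w|\le T$, such that:*

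1. *If $w\in L$, the player can win with certainty within $T$ moves.*
2. *If $w\notin L$, every randomized strategy wins with probability at most $1-1/T$.*

The lemma is proven in Appendix B.

### C. The Distributions

Given $L$ and $x$, let $L'=\{1x':x'\in L\}\cup\{0x':x'\notin L\}$, which is in $\mathsf E$. Exactly one of the words $0x$ and $1x$ belongs to $L'$. Apply Lemma 2 to $L'$ and the length $n+1$, and set
$$h=T^{-8},\qquad\sigma=h^{30},\qquad s=\log\frac{1+\sigma}{1-\sigma}.$$
The instance has one level $\theta_a$ for each of the following distinct numbers $a$. The levels are numbered in increasing order of $a$.

| Type of level | Parameter $a$ |
|---|---|
| idle | $1$ |
| aligning | $k$ |
| move, for each $(b,v)$ | $b+b^2h^3v$ |
| launch, for each $w\in\{0x,1x\}$ | $h^{-5}-h^5+h^3y_w$ |

Let $\pi_a=1/(1+a^2)$. Put $g_a=1$ for the idle level and $g_a=1-h^{11}$ for all others. The distributions are defined by
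$$P_0(X>\theta_a)=\pi_a(1-\sigma g_aa),\qquad P_1(X>\theta_a)=\pi_a(1+\sigma g_aa),\tag{5}$$
and the thresholds by
$$\log A=s\,(\sigma^{-1}-h^3y_{1x}),\qquad\log B=-s\,(\sigma^{-1}+h^3y_{1x}).\tag{6}$$
The costs are those in (3), rounded to rationals with an error of at most $h^{30}$.

In units of $s$, the level $\theta_a$ changes the log-likelihood ratio by about $+a$ or $-1/a$. For a move level, these steps are about $b+h^3b^2v$ and $-1/b+h^3v$. The digits of order $h^3$ thus play the addition game, and the test can land on a threshold if the game is won. The factor $g_a$ makes it too expensive to take so many moves that they spill over into the higher digits. The launch levels are needed only for the statement about $\eta^*$.

## VI. Conclusion

Although the Bellman equation of quantized sequential detection has a single state variable, solving it to high accuracy takes exponential time in the worst case. One comparator and an alphabet of fixed size suffice for this. For the same reason, no efficiently computable bound can be guaranteed to close a fixed fraction of the gap left by the generalized Wald bound. Such a guarantee requires further assumptions on the distributions, and a monotone likelihood ratio is not enough. The alphabet size obtained here is large and has not been optimized. The complexity of specific families, such as Gaussian shifts, is not determined by these results.

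## Appendix A: Proof of Lemma 1

The increments of the log-likelihood ratio are bounded, and $\tau$ has finite means. Optional stopping gives
$$-E_0\log\frac{z_\tau}z=D\,E_0\sum_{t\le\tau}\big(1-\omega_0(\theta_t)\big),\qquad E_1\log\frac{z_\tau}z=D\,E_1\sum_{t\le\tau}\big(1-\omega_1(\theta_t)\big).$$
By a change of measure, $E_0e^R=z\big(\frac{1-\beta}A+\frac\beta B\big)$ and $zE_1e^{-R}=\alpha A+(1-\alpha)B$. Hence,
$$E_0\psi(R)=-E_0\log\frac{z_\tau}z+\alpha\log\frac AB+z\beta\Big(\frac1B-\frac1A\Big)-\Big(1-\frac zA+\log\frac zB\Big),$$
$$zE_1\psi(-R)=zE_1\log\frac{z_\tau}z+\alpha(A-B)+z\beta\log\frac AB-\Big(z-B+z\log\frac Az\Big).$$
Adding these two identities with weights $(1-\kappa)/D$ and $\kappa/D$ yields (4).

The two identities also apply, with $z=1$, to a single binary observation that is used as the decision and has error probabilities $\alpha,\beta$. In this case, $-E_0\log z_\tau=\varphi(\alpha,\beta)$ and $E_1\log z_\tau=\varphi(\beta,\alpha)$. The objective in (2) is therefore at least $W(1)$. Equality holds if $R=0$, that is, for $\alpha=\frac{1-B}{A-B}$ and $\beta=\frac{B(A-1)}{A-B}$. ∎

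## Appendix B: Proof of Lemma 2

The following result is used [12]: *every language in $\mathsf P$ has a public-coin interactive proof with perfect completeness and soundness error $1/2$ whose verifier runs in polynomial time and logarithmic space.*

It is first restated in terms of vectors. A *net* has a dimension $d$ and a finite set $I$ of transitions. Transition $i$ has a demand $f_i\in\mathbb Z^d_{\ge0}$ and an effect $u_i\in\mathbb Z^d$. The first coordinate is called the *register*, the second one signals acceptance, and $e_1,e_2$ are the corresponding unit vectors. Let
$$\mathcal C=\{\mu\in\mathbb Z^d_{\ge0}:\mu_1=0\}.$$
Transition $i$ is *enabled* at the *marking* $\mu$ if $\mu-f_i\in\mathcal C$. In each step of a run, a controller either fires an enabled transition, which adds $u_i$ to $\mu$, or tosses a coin, which adds $e_1$ with probability $4/5$ and $4e_1$ with probability $1/5$.

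**Lemma 3.** *Let $L\in\mathsf E$. For every sufficiently large $n$ there are an integer $U=2^{O(n)}$ with $U\ge2^n$, a net with $d$ and $|I|$ independent of $n$, and distinct initial markings $\mu_w\in\mathcal C$, $w\in\{0,1\}^n$. All are computable in time polynomial in $n$, and:*

1. *Every run fires at most $U$ transitions. The entries of $f_i$ and $u_i$, and the non-register entries of all reachable markings, are at most $U$ in absolute value.*
2. *Each $u_i$ has an entry $-1$ in a non-register coordinate that never exceeds $1$ in a run.*
3. *If $w\in L$, some controller surely reaches a marking in $e_2+\mathcal C$, using at most $U$ tosses.*
4. *If $w\notin L$, the second coordinate becomes positive with probability at most $14/15$ under every controller.*

*Proof.* Padding the words of $L$ to length $2^{O(n)}$ gives a language in $\mathsf P$. Its verifier can be simulated on input $w$ in space $O(n)$ and time $2^{O(n)}$ by storing the position of the input head in binary. Since the coins are public, the bits sent by the prover can be regarded as choices of a controller who sees the whole computation.

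Generate the fair coins from coins of bias $1/5$ by von Neumann's method [15]. The expected running time remains bounded by some $2^{O(n)}$ for all controllers. Let the machine accept if it exceeds six times this bound. Completeness is preserved, and the soundness error is at most $2/3$ by Markov's inequality.

Next, store each half of each tape as an integer, as in [16]. This gives a fixed program with a fixed number of counters. Its instructions are increments, decrements of positive counters, zero tests, choices, and coin flips, and $w$ enters only through the initial counter values. The running time and the counters are bounded by some $U=2^{O(n)}$. After inserting dummy states, no instruction leads from a program state to itself.

The net has the register, one coordinate for each program state, and two coordinates for each counter. The second coordinate is that of the accepting state. The two coordinates of a counter hold its value and $U$ minus its value. Each transition demands one unit in its source state and transfers it to its target state. An increment or decrement also demands and transfers one unit between the two coordinates of its counter. A zero test demands $U$ units in the complementary coordinate and leaves them in place. A coin flip becomes two transitions, which demand and remove $1$ and $4$ units of the register, respectively. All other transitions demand $0$ in the register. Properties 1–3 follow.

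Call a toss *proper* if it is made at a coin flip instruction with an empty register. For $w\notin L$, acceptance before the first improper toss has probability at most $2/3$. An improper toss at any other instruction disables all transitions for good. At a coin flip instruction, it raises the register above $4$ with probability at least $1/5$, with the same consequence. The acceptance probability is thus at most $\frac23+\frac13\cdot\frac45=\frac{14}{15}$. ∎

Let $k=2(d+5)U$ and $M=k^2$. The game is first defined with a vector in place of the integer counter. This vector consists of a marking part in $\mathbb Z^d$, one *tally* for each transition, a *ticket*, and a *clock*. It starts at $(\mu_w,0,1,2M-1)$. With $\mathbf 1_i$ denoting the unit vector of tally $i$, the moves are as follows.

| Move | $b$ | Vector $v$ |
|---|---|---|
| fire $i$ | $k$ | $(u_i,\ \mathbf 1_i,\ 0,\ -1)$ |
| toss | $2$ | $(e_1,\ 0,\ 0,\ -1)$ |
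| repair $i$ | $1$ | $(-Mu_i-f_i,\ -M\mathbf 1_i,\ -1,\ -1)$ |
| accept | $1$ | $(-e_2,\ 0,\ -1,\ -1)$ |
| discard | $1$ | $-1$ on the clock and on at most one tally or non-register marking coordinate |

Moves with $b=1$ are deterministic. A firing is called *audited* if it adds $Mv$, which happens with probability $1/(M+1)$.

*The case $w\in L$.* The player follows the controller of Lemma 3. If a firing of $i$ at the marking $\mu$ is audited, the player plays repair $i$, after which the marking part is $\mu-f_i\in\mathcal C$. If there is no audit, the player plays accept at the end of the run. In both cases, discards then clear the marking part and the tallies. This uses at most $M+(d+5)U+1\le2M-1$ units of the clock, and the remaining units are discarded. The zero vector is reached within $2M$ moves.

*The case $w\notin L$.* Let $\mu$ denote $\mu_w$ plus the contributions of firings and tosses only. Because of the ticket, a winning play contains exactly one accept or repair move. Regardless of when that move is played, the final value of $\mu$ has to satisfy the corresponding condition:

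- For accept, $\mu-e_2\in\mathcal C$.
- For repair $i$, $\mu-Mu_i-f_i\in\mathcal C$, and firings have added at least $M$ to tally $i$.

Follow the play until the player stops, a firing is audited, or the player selects a transition that is not enabled at $\mu$. Up to this point, $\mu$ follows a run of the net. An enabled firing in this phase is audited with probability at most $U/(M+1)\le1/30$, and the run accepts with probability at most $14/15$. With probability at least $1/30$, neither happens. Assume this from now on.

If the player stops, neither condition holds, since firings have added at most $U<M$ to the tallies. A play that never stops is lost as well. It remains to consider the selection of a transition $i$ that is not enabled at the current marking $\mu'$. With probability $1/(M+1)$, this firing is audited.

Suppose that it is audited and that no further firing takes place. By property 2, $\mu'+Mu_i$ has a negative non-register entry, which excludes accept. The tallies exclude every repair except repair $i$. A win therefore requires $\mu'-f_i+le_1\in\mathcal C$, where $l$ is the sum of the subsequent tosses. At most one $l$ satisfies this, and it is nonzero because $i$ was not enabled.

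The partial sums of the tosses hit a given $l\ne0$ with probability at most $4/5$. Indeed, the probabilities for $l=1,2,3,4$ are $\frac45,\frac{16}{25},\frac{64}{125},\frac{381}{625}$, and each later one is an average of earlier ones.

Now draw the future tosses and the outcome of the next firing in advance. With probability at least $1/(5(M+1))$, the partial sums miss $l$ and the next firing, if there is one, is audited. The player then loses, because a second audit makes the clock negative. Altogether, the player loses with probability at least $1/(150(M+1)^2)$.

*Passing to one integer.* Let $G=6M^2U+1$. Map each vector to the integer that has its entries as signed digits in base $G$, with the clock as the most significant digit. This map is linear.

The entries of the move vectors are at most $2MU$ in absolute value. If the clock shows $\gamma$, then $2M-1-\gamma$ of these vectors have been added, counted with multiplicity. All other entries are then bounded in absolute value by
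$$2MU(2M-\gamma)\le(G-1)\max\{1,|\gamma|\}.$$
Hence the leading nonzero digit dominates, and a reachable vector is mapped to $0$ only if it is the zero vector. For the same reason, the move vectors have distinct nonzero images, and the starting vectors have distinct images. The lemma follows with $T=G^{d+|I|+2}$. ∎

## Appendix C: Proof of Theorem 1

Consider the instance of Sec. V-C. Its number of levels, and hence $m$, does not depend on $x$. Throughout, $n$ is sufficiently large, and the constants in $O(\cdot)$ are absolute. The exact costs (3) are used until the last step.

*1) The instance is monotone.* Join the points $(0,0)$, $(1,0)$, and
$$(\pi_a,\ g_aa\pi_a)=\big(\pi_a,\ g_a\sqrt{\pi_a(1-\pi_a)}\big)$$
from left to right. By (5), each letter corresponds to one segment, with larger letters further to the left. A segment of width $p$ and slope $u$ gives its letter probability $p(1-\sigma u)$ under $P_0$ and $p(1+\sigma u)$ under $P_1$.

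If the idle point at $\pi=1/2$ is lowered by $h^{11}/2$, all points lie on a curve whose second derivative is at most $-1$. Consecutive slopes then decrease by at least half the sum of the two widths. The segments next to the idle point have width at least $h^3/4$, so restoring this point changes their slopes by at most $2h^8<h^3/8$. The slopes therefore decrease strictly. They lie in $[-2,2h^{-5}]$, so all probabilities are positive, and $P_1/P_0$ is strictly increasing.

*2) Steps and losses.* Define the *position* $\xi(z)=s^{-1}\log(z/B)$. By (6),
$$\xi(B)=0,\qquad\xi(A)=2/\sigma,\qquad\xi(1)=1/\sigma+h^3y_{1x}.$$
Since $\log A\to2$ and $\log B\to-2$, it holds that $e^{-3}\le r(z)\le e^3$ whenever $-2\le\xi(z)\le2/\sigma$.

The level $\theta_a$ moves the position up by $\operatorname{artanh}(\sigma g_aa)/\operatorname{artanh}\sigma$ or down by $\operatorname{artanh}(\sigma g_a/a)/\operatorname{artanh}\sigma$. Since $1/2\le a\le2h^{-5}$, these amounts equal $g_aa$ and $g_a/a$ up to $O(h^{45})$. This gives the following table, whose last column holds under both hypotheses.

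| Level | Up step | Down step | Probability of up step |
|---|---|---|---|
| idle | $1$ | $-1$ | $(1\pm\sigma)/2$ |
| aligning | $k+O(h^6)$ | $-1/k+O(h^6)$ | at most $2/k^2$ |
| move | $b+h^3b^2v+O(h^6)$ | $-1/b+h^3v+O(T^3h^6)$ | $\frac1{1+b^2}+O(T^3h^3)$ |
| launch | $h^{-5}-h^5+h^3y_w+O(h^6)$ | $-h^5+O(Th^{13})$ | in $[h^{10}/2,\,2h^{10}]$ |

Next, $D_{\rm KL}(Q_{0,\theta}\Vert Q_{1,\theta})=\sum_iQ_{0,\theta}(i)\,\psi(\log\ell_\theta(i))$, and similarly in the other direction. Using $\psi(u)=\frac{u^2}2(1+O(|u|))$, $\sigma a=O(h^{25})$, and $\pi_aa^2+(1-\pi_a)/a^2=1$, both divergences of $\theta_a$ equal $\frac{s^2}2g_a^2(1+O(h^{25}))$. The idle level therefore maximizes both, and $D_0=D_1=D=\sigma s$. Its loss is zero, while every other level has
$$\omega_j=\bar\omega+O(h^{25}),\qquad\bar\omega=2h^{11}-h^{22}.\tag{7}$$
Since $2D/s^2\to1$ and $\psi$ is monotone on either side of zero,
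$$\frac{\psi(su)}D\ge\frac12\min\{u^2,1\}\ \text{ for all }u,\qquad\frac{\psi(su)}D\le2u^2\ \text{ for }|u|\le1.\tag{8}$$

*3) The gap.* Let $\Delta=\rho-W$. By Lemma 1, $\Delta\ge0$ and $\Gamma=\Delta(1)$.

**Lemma 4.** *Let $w\in\{0x,1x\}$. Suppose that $\xi(z)\in\mathbb Z+h^3y_w+O(h^6)$ and $1/h\le\xi(z)\le2/\sigma-1/h$. Then $\Delta(z)=O(Th^{11})$ if $w\in L'$, and $\Delta(z)\ge h^{10}/(50T)$ otherwise.*

*Proof.* Note that $b$ and $1/b$ belong to $k^{-1}\mathbb Z$ for every move, because $k$ is even.

Let $w\in L'$, and consider a test with three phases. First, it plays the winning strategy with the move levels. Its position is then within $O(T^4h^6)$ of a point of $k^{-1}\mathbb Z$.

Second, it uses the aligning level until the nearest point of $k^{-1}\mathbb Z$ is an integer, but at most $2k$ times. Fewer than $k$ down steps are needed, so failure requires at least $k$ up steps. This has probability at most $4^k(2/k^2)^k\le h^{11}$, since $k\ge2^n$ and $1/h=2^{O(n)}$. The first two phases move the position by $O(T^2)$, so it stays between the thresholds.

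Third, the test uses the idle level until its position is within $1/2$ of $0$ or $2/\sigma$, and it decides accordingly.

The total loss of this test is $O(Th^{11})$. Moreover, $|R|/s\le1/2$ always, and $|R|/s=O(T^4h^6)$ unless the second phase fails. Since $T^8h^{12}=h^{11}$, the first claim follows from (4) and (8).

Now let $w\notin L'$, and fix any test and either hypothesis. Follow the test until it stops or has taken $1/h$ non-idle samples. Its move levels define a play of the addition game from $y_w$, in which an up step adds $b^2v$ and a down step adds $v$. All other samples act as private randomization.

By the table, this play can be coupled with a play of the exact game so that the two differ with probability $O(T^3h^2)$. An up step of a launch level occurs in this period with probability at most $2h^9$. By Lemma 2, with probability at least $1/(2T)$ no such step occurs and the final counter $y$ is nonzero.

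On this event, there are two possibilities. If the test takes more than $1/h$ non-idle samples in total, its loss is at least $h^{10}$ by (7). Otherwise, summing the steps in the table gives
$$\xi(z_\tau)\in k^{-1}\mathbb Z+h^3y+O(h^4),\qquad h^3\le h^3|y|\le2T^3h^2=o(1/k).$$
The final position is then at least $h^3/2$ away from $k^{-1}\mathbb Z$, which contains the positions of both thresholds. By (8), $\psi(\pm R)/D\ge h^6/8\ge h^{10}$.

Both expectations in (4) are therefore at least $h^{10}/(2T)$. Their weights add up to $r(z)\ge e^{-3}$, which proves the second claim. ∎

Lemma 4 applies to $z=1$ with $w=1x$. Hence,
$$\Gamma=O(Th^{11})\ \text{ if }x\in L,\qquad\Gamma\ge\frac{h^{10}}{50T}\ \text{ if }x\notin L.\tag{9}$$

*4) The optimal level.* Let $z_*$ be rational with $\xi(z_*)=h^5+O(h^{13})$. Let $\theta^{(0)}$ and $\theta^{(1)}$ be the launch levels of $0x$ and $1x$. The definitions of $V$ and $W$ give
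$$V(z;\theta)-W(z)=(1-\kappa)\omega_0(\theta)+\kappa z\,\omega_1(\theta)+\sum_iQ_{0,\theta}(i)\,\Delta\big(z\ell_\theta(i)\big).\tag{10}$$

Consider the launch level of $w$ at $z_*$. A down step leads to a position of size $O(Th^{13})$, where stopping at once shows that $\Delta=O(T^2h^{26})$. An up step leads to $h^{-5}+h^3y_w+O(h^6)$, where Lemma 4 applies. Consequently, the value of (10) is
$$\le r(z_*)\bar\omega+O(Th^{21})\ \text{ if }w\in L',\qquad\ge r(z_*)\bar\omega+\frac{h^{20}}{100T}-O(h^{25})\ \text{ if }w\notin L'.$$
The first quantity is $O(h^{11})$, and the second exceeds it by at least $h^{21}$.

By (4) and (8), stopping at $z_*$ costs at least $W(z_*)+\Omega(h^{10})$.

Every remaining level leads to a position in $[-2,-1/(3k)]$ with probability at least $1/3$ under $\mathcal H_0$. To bound $\Delta$ there, define
$$F(z)=\frac{(1-\kappa)\,\psi\big(\log\frac zB\big)+\kappa z\,\psi\big(-\log\frac zB\big)}D\ \text{ for }z\le B,\qquad F(z)=0\ \text{ for }z>B.$$
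This function is convex. After a change of measure in its second term, the right-hand side of (4) is at least $E_0F(z_\tau)$, whichever decision is made. Since $E_0z_\tau=z$, Jensen's inequality gives $\Delta\ge F$. By (8), the value of (10) is $\Omega(k^{-2})$ for these levels.

Thus the launch level of the word in $L'$ is better than every other action at $z_*$ by at least $h^{21}$.

*5) Rounding.* Changing each $\lambda_j$ by at most $h^{30}$ changes $\rho(z)$ and each term in (1) by at most $(1+z)h^{30}$. It changes $J^{\rm KL}$ by at most $2h^{30}$. The optimal action at $z_*$ is therefore unaffected.

Put $\varepsilon=h^{10}/(100T)$. By (9), the rounded instance has $\Gamma\ge\varepsilon$ if $x\notin L$, and $\Gamma=O(T^{-6})\,\varepsilon\le2^{-n}\varepsilon$ if $x\in L$. Let $\hat J$ be $W(1)$ rounded to within $h^{30}$.

The probabilities in (5) are rationals with $O(n)$ bits. The numbers $\lambda_0,\lambda_1,z_*,\hat J$ require only logarithms and exponentials to $O(n)$ bits, which can be computed in polynomial time. Finally, $\lambda_0\ge2^n$, so the instance has $\Theta(n)$ bits. ∎

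## Appendix D: Proofs of Theorems 2–4

By padding, $\mathsf E$ contains an EXPTIME-complete language. By the time hierarchy theorem [17], it also contains a language that cannot be decided in time $O(2^n)$. Let $L$ be the disjoint union of the two, and apply Theorem 1. Choose $c>0$ so small that $cN\le n/2$ for all inputs formed below.

*Theorem 2.* An approximation of $J^*$ to within $\varepsilon/4$, compared with $\hat J+\varepsilon/2$, decides whether $x\in L$. So does $\eta^*(z_*)$. Both tasks are therefore EXPTIME-hard. An algorithm with running time $O(2^{cN})$ for either of them would decide $L$ in time $2^{n/2}n^{O(1)}$, a contradiction. ∎

*Theorem 3.* Suppose that only finitely many instances have the stated property. For all sufficiently long $x\notin L$, it then holds that
$$\underline J-J^{\rm KL}>2^{-cN}\Gamma\ge2^{-n/2}\varepsilon .$$
For $x\in L$, on the other hand, $\underline J-J^{\rm KL}\le\Gamma\le2^{-n}\varepsilon$. Comparing $\underline J$ with $\hat J+3\cdot2^{-n}\varepsilon$ decides $L$ in time $2^{n/2}n^{O(1)}$, a contradiction. ∎

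*Theorem 4.* Let $\zeta=2^{-\lfloor n/2\rfloor}\varepsilon$. Multiply $P_0$ and $P_1$ by $\zeta$, and add a letter $0$ that has probability $1-\zeta$ under both hypotheses. The fixed comparator separates this letter from the others, and the adjustable one ranges over $\Theta$. Divide both $\lambda_j$ by $\zeta$.

The new letter carries no information and acts only as randomization. By Wald's identity, the expected number of other letters observed under $\mathcal H_j$ is $\zeta E_j\tau$. Hence $J^*$ is divided by $\zeta$. Both $D_j$ are multiplied by $\zeta$, so $J^{\rm KL}$ is divided by $\zeta$ as well. The new instance has $O(n)$ bits. Its gap is at most $2^{-n/2}$ if $x\in L$ and at least $2^{\lfloor n/2\rfloor}$ otherwise, which gives the claim for a sufficiently small $c$. ∎
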